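\documentclass[lettersize,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite}
\newtheorem{definition}{\bf Definition}[section]
\newtheorem{assumption}{\bf Assumption}[section]
\newtheorem{theorem}{\bf Theorem}[section]
\newtheorem{lemma}{\bf Lemma}[section]
\newtheorem{corollary}{\bf Corollary}
\begin{document}

\title{Fully Distributed Prescribed-Time Nash Equilibrium Seeking by Space-Filling Search in Every Continuous Constrained Game That Has an Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a fully distributed adaptive algorithm that converges, at a prescribed time, to a Nash equilibrium (NE) of every continuous game with private constraints that has one. Monotonicity, Lipschitz continuity, convexity and constraint qualifications are not required. Each player transmits one real number. The network may be directed, time-varying and delayed, provided that the links which stay sufficiently active, with delays vanishing at the deadline, form a strongly connected graph. The algorithm searches along a space-filling curve and assumes exact arithmetic; it is not claimed to be computationally efficient. A truncated version, whose search path has finite length up to any time before the deadline, converges under a H\"older condition at one NE. No deterministic scheme with finite-length query paths converges in all continuous games with an NE. For strongly monotone Lipschitz convex games on a fixed connected graph without delays, both versions have vanishing inputs and a decay exponent independent of the game and the graph. A nonmonotone power market example is solved in closed form.
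\end{abstract}

\section{Introduction}
\IEEEPARstart{N}{ash} equilibrium (NE) \cite{Nash} is the basic solution concept for noncooperative games, and a large literature asks how players who talk only to their neighbors can reach one. When the actions are constrained, continuous-time designs use projections \cite{Bianchi} or penalty functions \cite{Sun}. Letting the penalty weight grow with the observed violation, as in \cite{Jia}, removes the need to choose that weight in advance.

A second issue is the choice of gains. The consensus-based schemes of \cite{Ye2017,Gadjov} need estimation to be fast relative to gradient play, and the required ratio depends on the graph and on the game. Fully distributed algorithms learn a sufficient ratio through adaptive gains \cite{Ye2021,Bianchi}.

A third issue is the settling time, which prescribed-time designs let the user fix \cite{Feng,Zhao}. Feng and Hu \cite{Feng} treat unconstrained games with a strongly monotone Lipschitz pseudo-gradient, also over jointly connected graphs. The work closest to this paper is that of Qian \cite{Qian}, who combines adaptive penalties with adaptive consensus gains. Its main result, Theorem 3.2, asserts prescribed-time convergence under private convex constraints, on a fixed undirected connected graph, again for a strongly monotone Lipschitz pseudo-gradient. Mudrik \emph{et al.} \cite{Mudrik} allow shared constraints. They assume strong monotonicity, twice continuously differentiable data and gains above certain thresholds, and they reach an approximate variational equilibrium.

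Results without monotonicity concern other settings. They include centralized fixed-time dynamics for a class of smooth variational inequalities \cite{Arefizadeh}, convergence to first-order equilibria on compact convex sets \cite{Kosohorska}, and a particle method for nonconvex games \cite{Chenchene}. In finite games, uncoupled search finds a pure NE when there is one \cite{Hart,Babichenko}, and updates built from the whole payoff table converge to a mixed NE \cite{Wang}.

This paper shows that prescribed-time fully distributed seeking needs neither monotonicity nor Lipschitz continuity. The contributions are the following.
\begin{enumerate}
\item One algorithm converges to a single NE in every continuous game that has one, over every network whose persistent edges are strongly connected. The messages are scalars, and the adaptive variables stay bounded exactly when an NE exists. A truncated version converges under a H\"older condition at one NE (Theorem \ref{thm:main}). Shared constraints are also covered when the Karush--Kuhn--Tucker (KKT) system is solvable (Corollary \ref{cor:gne}).
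\item Without delays, on graphs that are strongly connected at all times, local Lipschitz continuity and a local error bound give an explicit rate and vanishing inputs (Theorem \ref{thm:rate}). In the setting of \cite{Qian} the error is $o(1/q(t))$ for every game and graph, where $q$ is the growth function of that paper (Corollary \ref{cor:sm}). If the search is given an earlier deadline, the inputs vanish without these extra conditions (Corollary \ref{cor:two}).
\item No deterministic scheme whose query paths have finite length before the deadline converges in all continuous games with an NE, even if it is centralized (Theorem \ref{thm:imp}).
\end{enumerate}

Several ingredients are borrowed. The gains $k$ and $q$ are those of \cite{Qian}. Driving a dense search by a monotone adaptive parameter is M{\aa}rtensson's idea from universal stabilization \cite{Martensson}, and searching until all players are satisfied is the idea behind \cite{Hart,Babichenko}. Space-filling curves are a standard tool of global optimization \cite{Strongin}, and the curve used here is a variant of Schoenberg's \cite{Schoenberg}. Dead zones \cite{Peterson}, max-consensus \cite{Cortes} and resisting oracles \cite{Nemirovski} are also classical. The new step is to couple the players' searches by max-consensus and to give them a shrinking dead zone. This makes an equilibrium a barrier that no player can cross, even when the data are merely continuous.

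The results concern what can be reached by a deadline, and not the cost of reaching it. As in \cite{Qian}, the players share a clock and the gains diverge at the deadline. Real numbers are evaluated and transmitted exactly, so scalar messages do not imply a saving in bits. The search may take work exponential in the dimension. This is to be expected, since the class of games contains Brouwer fixed point problems, which need exponentially many function evaluations \cite{Hirsch}.

Section \ref{pre} fixes the model. Section \ref{main} presents the algorithm and the proofs. Section \ref{ex} works out an example, and Section \ref{con} concludes.

\textit{Notations:} $\|\cdot\|$ is the Euclidean norm, $\otimes$ the Kronecker product, $\mathbf 1_N$ the all-ones vector and $\lceil s\rceil$ the ceiling of $s$. $P_C$ is the projection onto a closed convex set $C$. The saturation function is $w(u)=\min\{1,\max\{0,u\}\}$, with $w(+\infty)=1$. All limits in $t$, including those in $o(\cdot)$ and $O(\cdot)$, are taken as $t\to T_p^-$.

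\section{Preliminaries And Problem Description}\label{pre}
\subsection{Graph Theory}
The players form the node set $\mathcal V=\{1,\dots,N\}$. An edge $(j,i)$ carries information from $j$ to $i$. A digraph is strongly connected if it has a directed path from every node to every other node.

Let $T_p>0$ be the prescribed time. For $t\in[0,T_p)$, the edge $(j,i)$ has a weight $a_{ij}(t)\geqslant0$, which is zero when the link is absent. The value that $i$ receives from $j$ at time $t$ was produced at time $\theta_{ij}(t)\in[0,t]$, as in the asynchronous model of \cite{Bertsekas}. These time stamps describe delays and sampling. The functions $a_{ij}$ and $\theta_{ij}$ are measurable, and $a_{ij}$ is bounded on compact subsets of $[0,T_p)$.

\subsection{Prescribed-time Stability}
\begin{definition}
A system on $[0,T_p)$ converges at the prescribed time $T_p$ if every solution, from every admissible initial state, has a limit as $t\to T_p^-$.
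\end{definition}

When the limit is the same for all solutions, this is the property called prescribed-time stability in \cite{Qian}. It does not include Lyapunov stability. Following \cite{Qian}, set
\begin{equation}\label{gains}
k(t)=\sec^2\frac{\pi t}{2T_p},\quad \alpha(t)=\int_0^tk(\tau)\,d\tau,\quad q(t)=e^{\alpha(t)}.
\end{equation}
Then $\alpha=\frac{2T_p}{\pi}\tan\frac{\pi t}{2T_p}\to\infty$, $\dot q=kq$ and $k=1+(\frac{\pi\alpha}{2T_p})^2$. Hence, for all $t<T_p$ and $c>0$,
\begin{equation}\label{facts}
\int_t^{T_p}kq\,d\tau=\infty,\quad \int_t^{T_p}\frac kq\,d\tau=\frac1{q(t)},\quad kq^{-c}\to0 .
\end{equation}

\subsection{Problem Description}
In the game $\Lambda=\{\mathcal V,J_i,\Omega_i\}$, player $i$ chooses $x_i$ in the nonempty set $\Omega_i=\{x_i\in\mathbb R^{n_i}\mid g_i(x_i)\leqslant0\}$ and pays $J_i(x_i,x_{-i})$. Here $x_{-i}$ collects the other actions. Put $n=\sum_in_i$ and $\Omega=\Omega_1\times\dots\times\Omega_N$. The matrix $\mathcal R_i$ selects the $i$th block of a vector in $\mathbb R^n$.

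\begin{definition}\cite{Nash}
A point $x^*\in\Omega$ is an NE of $\Lambda$ if $J_i(x^*)\leqslant J_i(x_i,x^*_{-i})$ for all $i\in\mathcal V$ and all $x_i\in\Omega_i$.
\end{definition}

A game is called \emph{continuous} if it satisfies the next assumption.

\begin{assumption}\label{as:game}
For each $i$, $g_i$ is continuous and at least one of the following holds.
\begin{enumerate}
\item[(a)] $\Omega_i$ is convex, $J_i$ is convex and differentiable in $x_i$, and $\nabla_iJ_i$ is continuous on $\mathbb R^n$.
\item[(b)] $J_i$ is continuous on $\mathbb R^n$.
\end{enumerate}
\end{assumption}

The games of \cite{Qian} fall under (a). Case (b) admits nonconvex and nonsmooth costs and disconnected action sets.

Call the edge $(j,i)$ \emph{persistent} if $\int_0^{T_p}kq\,a_{ij}\,dt=\infty$ and $\theta_{ij}(t)\to T_p$.

\begin{assumption}\label{as:net}
The persistent edges form a strongly connected digraph on $\mathcal V$.
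\end{assumption}

By \eqref{facts}, a fixed connected undirected graph without delays satisfies this assumption. In general the graph may be unbalanced, and it may be disconnected at every instant.

\section{Main Results}\label{main}
\subsection{Fully Distributed Adaptive NE Seeking}
Each player tests a candidate profile $x\in\mathbb R^n$ with a private residual. In case (a) it may use
\begin{equation}\label{resa}
r_i(x)=\|x_i-P_{\Omega_i}(x_i-\nabla_iJ_i(x))\|.
\end{equation}
In case (b) it may fix a sequence $(\xi_{i,m})_{m\geqslant1}$ dense in $\Omega_i$ and use
\begin{equation}\label{resb}
r_i(x)=w(g_i(x_i))+\sum_{m\geqslant1}2^{-m}w\big(J_i(x)-J_i(\xi_{i,m},x_{-i})\big),
\end{equation}
which involves neither gradients nor projections.

The candidates lie on a curve that depends only on $n$. Let
\begin{equation*}
\varphi(s)=\max\{-1,\min\{1,2\sin2\pi s\}\}.
\end{equation*}
For $M\in[0,\infty]$ and $s\geqslant0$, define $\Phi_M(s)\in\mathbb R^n$ through its coordinates $\ell=1,\dots,n$:
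\begin{equation}\label{curve}
[\Phi_M(s)]_\ell=\lceil s\rceil\sum_{m\geqslant0}\frac{w(M+s-m)}{2^{m+1}}\,\varphi(4^{mn+\ell-1}s).
\end{equation}
Write $\Phi=\Phi_\infty$ and $\beta=1/(2n)$. For finite $M$ the sum has finitely many nonzero terms.

Player $i$ keeps an adaptive variable $\sigma_i\geqslant0$, a filter state $y^i\in\mathbb R^n$ and an estimate $x^i\in\mathbb R^n$ of the profile. Its action is $x_i=\mathcal R_ix^i$. The algorithm is
\begin{equation}\label{algo}\left\{
\begin{aligned}
\dot\sigma_i={}&kq\Big[w\big(r_i(z^i)-q^{-2}\big)\\
&\quad+\sum_{j\neq i}a_{ij}(t)\,w\big(\sigma_j(\theta_{ij}(t))-\sigma_i\big)^{\beta}\Big],\\
z^i={}&\Phi_{M(t)}(\sigma_i),\\
\dot y^i={}&2k(z^i-y^i),\\
\dot x^i={}&2k(y^i-x^i).
\end{aligned}\right.
\end{equation}
It has an \emph{exact mode}, $M(t)\equiv\infty$, and a \emph{truncated mode}, $M(t)=\alpha(t)^2$. Solutions have locally absolutely continuous $\sigma_i,y^i,x^i$ and satisfy the differential equations almost everywhere. Let $X$ be the stack of $x^1,\dots,x^N$. The vector $\dot X$ contains the players' inputs.

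A player advances along the curve when it rejects its candidate or hears from a neighbor who is ahead. Only $\sigma_i$ is transmitted. Besides its own data, player $i$ needs $n$, $\mathcal R_i$, $T_p$ and the clock, all of which are also used in \cite{Qian}.

The first result identifies the candidates that all players accept.

\begin{theorem}\label{thm:zero}
Under Assumption \ref{as:game}, each $r_i$ is continuous and nonnegative. A point $x$ is an NE if and only if $r_i(x)=0$ for all $i$.
\end{theorem}
\begin{IEEEproof}
The function \eqref{resa} is continuous because $P_{\Omega_i}$ is nonexpansive. It vanishes exactly when $x_i\in\Omega_i$ and $\nabla_iJ_i(x)^\top(\xi-x_i)\geqslant0$ for all $\xi\in\Omega_i$. By convexity, this says that $x_i$ minimizes $J_i(\cdot,x_{-i})$ over $\Omega_i$.

The series in \eqref{resb} converges uniformly and has continuous nonnegative terms. The residual vanishes exactly when $x_i\in\Omega_i$ and $J_i(x)\leqslant J_i(\xi_{i,m},x_{-i})$ for all $m$. By density and continuity, this again says that $x_i$ is a minimizer.
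\end{IEEEproof}

Two lemmas prepare for the main theorem.

\begin{lemma}\label{lem:curve}
The curves \eqref{curve} have the following properties.
\begin{enumerate}
\item For every $v\in\mathbb R^n$ there are arbitrarily large $s$ with $\Phi(s)=v$.
\item $\Phi$ is H\"older continuous with exponent $\beta$ on bounded intervals.
\item The map $(s,M)\mapsto\Phi_M(s)$ is locally Lipschitz on $[0,\infty)^2$, and $\|\Phi_M(s)-\Phi(s)\|\leqslant4\sqrt n\,2^{-M}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
The function $\varphi$ is $1$-periodic and $4\pi$-Lipschitz. It vanishes at the integers, equals $1$ on $[\frac1{12},\frac5{12}]$ and equals $-1$ on $[\frac7{12},\frac{11}{12}]$. Define $h:\mathbb R\to[-1,1]^n$ by
\begin{equation*}
h_\ell(s)=\sum_{m\geqslant0}2^{-m-1}\varphi(4^{mn+\ell-1}s).
\end{equation*}
Then $h$ is $1$-periodic and vanishes at the integers. So $\Phi=c\,h$ on the closed interval $[c-1,c]$, for each integer $c\geqslant1$.

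1) Let $u\in[-1,1]^n$. Binary expansion gives signs $b_j\in\{1,-1\}$, $j\geqslant1$, with $u_\ell=\sum_{m\geqslant0}2^{-m-1}b_{mn+\ell}$. Put $d_j=1$ if $b_j=1$ and $d_j=2$ otherwise, and let $s=\sum_{j\geqslant1}d_j4^{-j}$. The fractional part of $4^{j-1}s$ lies in $\frac{d_j}4+[\frac1{12},\frac16]$. This interval is $[\frac13,\frac5{12}]$ or $[\frac7{12},\frac23]$, so $\varphi(4^{j-1}s)=b_j$ and $h(s)=u$. Thus $\Phi([c-1,c])=[-c,c]^n$ for every $c$.

2) Let $\delta=|s-s'|\in(0,1]$. Choose the integer $m_0\geqslant0$ with $4^{-(m_0+1)n}<\delta\leqslant4^{-m_0n}$. Using the Lipschitz bound for $m<m_0$ and $|\varphi|\leqslant1$ for $m\geqslant m_0$,
\begin{align*}
|h_\ell(s)-h_\ell(s')|&\leqslant4\pi\delta\sum_{m=1}^{m_0}(4^n/2)^m+2^{1-m_0}\\
&\leqslant(8\pi+2)2^{-m_0}\leqslant(16\pi+4)\delta^\beta .
\end{align*}
A bounded interval is covered by finitely many intervals $[c-1,c]$, which gives the claim.

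3) For bounded $(s,M)$, the sum in \eqref{curve} is a finite sum of Lipschitz functions. It vanishes at integer $s$, where $\lceil s\rceil$ jumps, so the product is Lipschitz. The weight $w(M+s-m)$ differs from $1$ only if $m>M+s-1$. Each coordinate of $\Phi_M(s)-\Phi(s)$ therefore has absolute value at most $\lceil s\rceil2^{1-M-s}\leqslant4\cdot2^{-M}$.
\end{IEEEproof}

From now on let $\varepsilon(t)=4\sqrt n\,2^{-M(t)}$, which is zero in exact mode.

\begin{lemma}\label{lem:filter}
Let $u:[0,T_p)\to\mathbb R^n$ be continuous, let $\dot v=2k(u-v)$, and fix $c\in\mathbb R^n$ and $p\geqslant1$.
\begin{enumerate}
\item If $u\to c$, then $v\to c$.
\item If $\int_0^{T_p}kq\|u-c\|^pdt<\infty$, then $q\|v-c\|^p\to0$ and $\int_0^{T_p}kq\|v-c\|^pdt<\infty$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Take $c=0$ without loss of generality. Since $\frac{d}{dt}q^2=2kq^2$,
\begin{equation*}
v(t)=q(t)^{-2}\Big(v(0)+\int_0^t2kq^2u\,d\tau\Big).
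\end{equation*}
This is an average with total weight one. The weight of $v(0)$ and of any fixed interval $[0,t_1]$ tends to zero, which proves 1). Jensen's inequality gives
\begin{equation}\label{jensen}
q(t)\|v(t)\|^p\leqslant\frac{\|v(0)\|^p}{q(t)}+2\int_0^t\frac{q(\tau)}{q(t)}\big(kq\|u\|^p\big)(\tau)\,d\tau .
\end{equation}
Under the hypothesis of 2), the right side tends to zero by dominated convergence. Finally, multiply \eqref{jensen} by $k(t)$, integrate in $t$ and exchange the integrals. By \eqref{facts},
\begin{equation*}
\int_0^{T_p}kq\|v\|^pdt\leqslant\|v(0)\|^p+2\int_0^{T_p}kq\|u\|^pdt,
\end{equation*}
which completes the proof.
\end{IEEEproof}

Call an NE $\bar x$ a \emph{H\"older NE} if there are $L,\nu>0$ such that $r_i(x)\leqslant L\|x-\bar x\|^\nu$ for all $i$ and all $x$ near $\bar x$. With the residuals \eqref{resa}, this holds whenever the partial gradients are H\"older continuous near $\bar x$. The players need not know $L$ or $\nu$. The main theorem can now be stated.

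\begin{theorem}\label{thm:main}
Suppose Assumptions \ref{as:game} and \ref{as:net} hold. In either mode, for all $\sigma_i(0)\geqslant0$ and all $y^i(0),x^i(0)$, the system \eqref{algo} has a solution on $[0,T_p)$. Every solution has the following properties.
\begin{enumerate}
\item Suppose $\Lambda$ has an NE, and in truncated mode suppose it has a H\"older NE. Then all $\sigma_i$ tend to a common finite limit $\sigma^*$, the point $x^*=\Phi(\sigma^*)$ is an NE, and
\begin{equation*}
\lim_{t\to T_p^-}X(t)=\mathbf 1_N\otimes x^* .
\end{equation*}
\item If $\Lambda$ has an NE and the mode is exact, $\sigma^*$ is the least $s\geqslant\max_i\sigma_i(0)$ for which $\Phi(s)$ is an NE. In particular, $x^*$ does not depend on the network or on the delays.
\item If $\Lambda$ has no NE, then $\sigma_i\to\infty$ for all $i$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
\emph{Step 1: existence.} After substituting for $z^i$, the equation for $\sigma=(\sigma_1,\dots,\sigma_N)$ has the form $\dot\sigma(t)=H(t,\sigma)$. The right side depends only on the restriction of $\sigma$ to $[0,t]$. It is measurable in $t$ and continuous in $\sigma$ under uniform convergence. Its components lie between $0$ and $kq(1+\sum_{j\neq i}a_{ij})$, which is bounded on compact intervals. Define, successively on intervals of length $1/m$,
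\begin{equation*}
\sigma^{(m)}(t)=\sigma(0)+\int_0^{\max\{0,t-1/m\}}H(\tau,\sigma^{(m)})\,d\tau .
\end{equation*}
These functions are uniformly Lipschitz on each compact interval. By the Arzel\`a--Ascoli theorem a subsequence converges locally uniformly, and by dominated convergence its limit is a solution. The equations for $y^i$ and $x^i$ are linear with continuous data.

Now fix any solution. Each $\sigma_i$ is nondecreasing, so it has a limit $\sigma_i^\infty\in[0,\infty]$.

\emph{Step 2: the limits agree.} Let $(j,i)$ be persistent, and suppose $\sigma_j^\infty>\sigma_i^\infty$. Then $\sigma_i^\infty$ is finite. Since $\sigma_j(\theta_{ij}(t))\to\sigma_j^\infty$, there is $c>0$ with $\dot\sigma_i\geqslant c\,kq\,a_{ij}$ for almost all $t$ near $T_p$. The right side has infinite integral, which is a contradiction. So $\sigma_j^\infty\leqslant\sigma_i^\infty$ along every persistent edge. By Assumption \ref{as:net}, all the limits equal one value $\sigma^*\in[0,\infty]$.

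\emph{Step 3: a finite limit gives an NE.} Suppose $\sigma^*<\infty$ and put $x^*=\Phi(\sigma^*)$. By Lemma \ref{lem:curve}, $z^i\to x^*$ for every $i$. If $r_i(x^*)>0$, then $\dot\sigma_i\geqslant c\,kq$ near $T_p$ for some $c>0$, because $q^{-2}\to0$. By \eqref{facts} this contradicts $\sigma^*<\infty$. Hence $x^*$ is an NE by Theorem \ref{thm:zero}. Applying Lemma \ref{lem:filter} twice gives $y^i\to x^*$ and $x^i\to x^*$. This step also proves 3).

\emph{Step 4: an NE is a barrier.} Let $\bar x$ be an NE as in 1). There is $t_0<T_p$ such that, for all $i$,
\begin{equation}\label{dead}
r_i(x)<q(t)^{-2}\quad\text{if }t\geqslant t_0\text{ and }\|x-\bar x\|\leqslant\varepsilon(t).
\end{equation}
In exact mode this holds with $t_0=0$, since $\varepsilon=0$. In truncated mode it holds because $q^2\varepsilon^\nu$ is a constant multiple of $e^{2\alpha}2^{-\nu\alpha^2}$, which tends to zero.

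Let $S(t)=\max_i\sigma_i(t)$. By Lemma \ref{lem:curve}, there is $\bar s\geqslant S(t_0)$ with $\Phi(\bar s)=\bar x$. We show that $S(t)\leqslant\bar s$ for every such $\bar s$ and all $t\geqslant t_0$.

The function $S$ is nondecreasing and locally Lipschitz. For almost every $t$, $\dot S(t)=\dot\sigma_i(t)$ for any $i$ with $\sigma_i(t)=S(t)$, because $S-\sigma_i$ has a minimum at $t$. For such an $i$ the coupling terms in \eqref{algo} vanish, since $\sigma_j(\theta_{ij}(t))\leqslant\sigma_j(t)\leqslant\sigma_i(t)$. Therefore, almost everywhere,
\begin{equation}\label{lead}
\dot S\leqslant kq\,w(E),\quad E(t)=\max_ir_i\big(\Phi_{M(t)}(S(t))\big)-q(t)^{-2}.
\end{equation}
The function $E$ is continuous.

Suppose $S(t_2)>\bar s$ for some $t_2>t_0$. Let $t_1$ be the last time in $[t_0,t_2]$ at which $S=\bar s$. Lemma \ref{lem:curve} gives $\|\Phi_{M(t_1)}(\bar s)-\bar x\|\leqslant\varepsilon(t_1)$, so $E(t_1)<0$ by \eqref{dead}. Then $E<0$ on some interval $[t_1,t_1+\delta]$ with $\delta>0$. By \eqref{lead}, $S=\bar s$ on that interval, contrary to the choice of $t_1$.

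Thus $\sigma^*\leqslant\bar s<\infty$, and Step 3 gives 1). In exact mode $t_0=0$, so $\sigma^*\leqslant\bar s$ for every $\bar s\geqslant S(0)$ such that $\Phi(\bar s)$ is an NE. Since $\sigma^*$ is itself such a value, 2) follows.
\end{IEEEproof}

The proof uses the game only through continuous nonnegative residuals and their common zeros. It therefore extends to shared constraints.

\begin{corollary}\label{cor:gne}
Let each $J_i$ be convex and differentiable in $x_i$, with $\nabla_iJ_i$ continuous. Replace the private constraints by constraints $\sum_iA_ix_i=b$ and $\bar g(x)\leqslant0$ known to all players, where $\bar g$ has convex continuously differentiable components. Suppose Assumption \ref{as:net} holds and the KKT system
\begin{gather*}
\nabla_iJ_i(x)+\nabla_i\bar g(x)^\top\lambda+A_i^\top\zeta=0,\quad i\in\mathcal V,\\
\textstyle\sum_iA_ix_i-b=0,\qquad\min\{\lambda,-\bar g(x)\}=0
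\end{gather*}
has a solution, the minimum being componentwise. Run \eqref{algo} in the space of triples $(x,\lambda,\zeta)$. Take as $r_i$ the sum of the norms of the left sides of the $i$th equation and of the last two. In exact mode, all estimates converge at $T_p$ to one KKT point. The same holds in truncated mode if $\nabla_iJ_i$ and $\nabla\bar g$ are locally H\"older continuous.
\end{corollary}
\begin{IEEEproof}
These residuals are continuous and nonnegative, and their common zeros are the KKT points. Under the last hypothesis they are locally H\"older continuous. Steps 1--4 apply with $n$ replaced by the dimension of $(x,\lambda,\zeta)$.
\end{IEEEproof}

The $x$-part of a KKT point is an exact variational generalized NE. The assumptions of \cite{Mudrik} imply those of the corollary in both modes.

\subsection{Convergence Rate and Control Inputs}
The total increase of the adaptive variables is finite, and it controls a weighted integral of the residuals. This gives a rate.

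\begin{theorem}\label{thm:rate}
In case 1) of Theorem \ref{thm:main}, suppose also that the following hold.
\begin{enumerate}
\item[(i)] $\theta_{ij}(t)=t$, and for some $a_0>0$ the edges with $a_{ij}(t)\geqslant a_0$ form a strongly connected digraph for almost every $t$.
\item[(ii)] In a neighborhood of the limit $x^*$, the $r_i$ are Lipschitz and $\|x-x^*\|^p\leqslant\kappa\sum_ir_i(x)$, for some $\kappa>0$ and $p\geqslant1$.
\end{enumerate}
Then $\|X(t)-\mathbf 1_N\otimes x^*\|=o(q(t)^{-1/p})$. Moreover, $\dot X$ is bounded on $[0,T_p)$ and tends to zero.
\end{theorem}
\begin{IEEEproof}
Let $D=\max_i\sigma_i-\min_i\sigma_i$. Consider times so close to $T_p$ that $D<1$, every $r_j(z^j)<1$, and every $z^j$ lies in the neighborhood in (ii). The inequalities below hold for almost all such times. From \eqref{algo},
\begin{equation}\label{b1}
kq\,r_j(z^j)\leqslant\dot\sigma_j+k/q .
\end{equation}

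By (i), there is a simple path from a player with the largest $\sigma_i$ to a player with the smallest, using edges of weight at least $a_0$. Summing over its edges $(u,v)$ gives $D\leqslant\sum w(\sigma_u-\sigma_v)$. Since $s\mapsto s^\beta$ is subadditive,
\begin{equation}\label{b2}
kq\,D^\beta\leqslant kq\sum_{(u,v)}w(\sigma_u-\sigma_v)^\beta\leqslant\frac1{a_0}\sum_j\dot\sigma_j .
\end{equation}

Let $L$ be a common Lipschitz constant from (ii), and let $C_\Phi$ be the H\"older constant of $\Phi$ on $[0,\sigma^*]$. Lemma \ref{lem:curve} gives $\|z^i-z^j\|\leqslant C_\Phi D^\beta+2\varepsilon$. Hence
\begin{align*}
\|z^i-x^*\|^p&\leqslant\kappa\sum_jr_j(z^i)\\
&\leqslant\kappa\sum_jr_j(z^j)+\kappa NL(C_\Phi D^\beta+2\varepsilon).
\end{align*}
With \eqref{b1} and \eqref{b2}, this yields a constant $C$ such that
\begin{equation*}
kq\|z^i-x^*\|^p\leqslant C\Big(\sum_j\dot\sigma_j+\frac kq+kq\varepsilon\Big).
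\end{equation*}
The integrals of the three terms in parentheses are at most $N\sigma^*$, $1$ and $4\sqrt n\int_0^\infty e^\tau2^{-\tau^2}d\tau$. So $kq\|z^i-x^*\|^p$ is integrable on $[0,T_p)$.

Applying part 2) of Lemma \ref{lem:filter} twice shows that $y^i-x^*$ and $x^i-x^*$ are both $o(q^{-1/p})$. Then $\dot x^i=2k(y^i-x^i)\to0$ by \eqref{facts}. As $\dot x^i$ is continuous on $[0,T_p)$, it is bounded.
\end{IEEEproof}

The next corollary treats the setting of \cite[Theorem 3.2]{Qian}.

\begin{corollary}\label{cor:sm}
Let all players satisfy Assumption \ref{as:game}(a) and use \eqref{resa}. Let the pseudo-gradient $F=(\nabla_iJ_i)_{i\in\mathcal V}$ be $\mu$-strongly monotone and $l$-Lipschitz on $\mathbb R^n$. Let the graph be fixed, strongly connected and free of delays. Then, in both modes and from every initial state, the $\sigma_i$ are bounded, $\dot X\to0$, and
\begin{equation*}
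\|X(t)-\mathbf 1_N\otimes x^*\|=o(1/q(t)),
\end{equation*}
where $x^*$ is the unique NE.
\end{corollary}
\begin{IEEEproof}
A variational inequality with a continuous strongly monotone map on a nonempty closed convex set has exactly one solution \cite[Theorem 2.3.3]{Facchinei}. So there is a unique NE $x^*$. Each $r_i$ is $(2+l)$-Lipschitz, so $x^*$ is a H\"older NE.

The required error bound is classical \cite{Facchinei}, and we recall its proof. Put $u=P_\Omega(x-F(x))$ and $\rho=x-u$. The projection inequality gives $(F(x)-\rho)^\top(u-x^*)\leqslant0$, while $F(x^*)^\top(u-x^*)\geqslant0$. Subtracting,
\begin{equation*}
(F(x)-F(x^*)-\rho)^\top(x-x^*-\rho)\leqslant0 .
\end{equation*}
Hence $\mu\|x-x^*\|^2\leqslant(1+l)\|\rho\|\,\|x-x^*\|$. Since $\|\rho\|\leqslant\sum_ir_i(x)$, Theorem \ref{thm:rate} applies with $p=1$ and $\kappa=(1+l)/\mu$.
\end{IEEEproof}

For comparison, the Lyapunov inequality in \cite{Qian} gives an error $O(q^{-\vartheta/2})$, where $\vartheta$ is the least eigenvalue of a matrix with $\mu/N$ and $1$ on its diagonal. Thus $\vartheta\leqslant\min\{1,\mu/N\}$. The exponent in Corollary \ref{cor:sm} is $1$ for all $\mu$, $l$, $N$ and all graphs, although the transient still depends on these data.

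Conditions (i) and (ii) can be dropped if the internal search is allowed to finish before the actions do.

\begin{corollary}\label{cor:two}
Let $0<T_s<T_p$, and let the hypotheses of case 1) of Theorem \ref{thm:main} hold with deadline $T_s$. Run the equations for $\sigma_i$ and $z^i$ with deadline $T_s$, and hold $z^i=\Phi(\sigma_i(T_s^-))$ afterwards. Run the equations for $y^i$ and $x^i$ with deadline $T_p$. Then $\|X-\mathbf 1_N\otimes x^*\|=O(\alpha q^{-2})$ for an NE $x^*$, and $\dot X$ is bounded and tends to zero.
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{thm:main} and Lemma \ref{lem:curve}, $z^i$ is continuous on $[0,T_p)$ and equals a common NE $x^*$ from time $T_s$ on. For $t\geqslant T_s$, solving the two linear equations gives
\begin{equation*}
y^i-x^*=c_iq^{-2},\qquad x^i-x^*=(c_i'+2\alpha c_i)q^{-2}
\end{equation*}
with constant vectors $c_i,c_i'$. The continuous function $\dot x^i$ therefore tends to zero by \eqref{facts}.
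\end{IEEEproof}

\subsection{Necessity of Query Paths of Infinite Length}
With the residual \eqref{resa}, player $i$ evaluates its gradient only at $z^i(t)$. In truncated mode this path has finite length on each interval $[0,t]$ with $t<T_p$, by Lemma \ref{lem:curve} and the local Lipschitz continuity of $\sigma_i$. In exact mode it can fill a cube. We now show that deterministic schemes with finite-length paths cannot cover all continuous games.

For a continuous $f:\mathbb R^2\to[0,1]$, let $\Lambda_f$ be the two-player game with $\Omega_1=\Omega_2=\mathbb R^2$ and
\begin{equation*}
J_1=\tfrac12\|x_1-x_2-f(x_2)e\|^2,\qquad J_2=\tfrac12\|x_2-x_1\|^2,
\end{equation*}
where $e=(1,0)^\top$. It satisfies both cases of Assumption \ref{as:game}. Its equilibria are the points $(v,v)$ with $f(v)=0$.

\begin{definition}
A \emph{deterministic finite-length scheme} assigns to every such $f$ and every $t<T_p$ an output $x^f(t)\in\mathbb R^4$ and a set $Q^f(t)\subset\mathbb R^4$ of points queried up to time $t$, subject to two conditions.
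\begin{enumerate}
\item $Q^f(t)$ lies in a finite union of curves of finite length.
\item If the costs of $\Lambda_f$ and $\Lambda_{f'}$ agree on an open set containing $Q^f(t)$, then $x^{f'}(t)=x^f(t)$.
\end{enumerate}
\end{definition}

Such a scheme may be centralized and have unlimited memory. It may use any local information about the costs at the queried points.

\begin{theorem}\label{thm:imp}
For every deterministic finite-length scheme there is a continuous $f$ such that $\Lambda_f$ has an NE, but $x^f(t)$ does not converge to an NE as $t\to T_p^-$.
\end{theorem}
\begin{IEEEproof}
Let $U^+$ and $U^-$ be the open unit discs centered at $(2,0)$ and $(-2,0)$, and call them the two sides. Let $t_m=(1-2^{-m})T_p$.

We construct functions $f_m$, compact null sets $K_m\subset\mathbb R^2$ and open discs $U_m^\pm\subseteq U^\pm$. Each step modifies the function on one side. If a side was modified $c$ times before step $m$, then $f_m\geqslant2^{-c}$ on that side, with equality on its disc $U_m^\pm$. Start with $f_1\equiv1$, $K_0=\emptyset$ and $U_1^\pm=U^\pm$.

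At step $m\geqslant1$, choose a compact null set $K_m\supseteq K_{m-1}$ containing the $x_2$-components of all points of $Q^{f_m}(t_m)$. This is possible because the closure of a planar curve of finite length is compact and has area zero. Let $\chi_m$ be the first coordinate of the $x_2$-component of $x^{f_m}(t_m)$. Select the side $\varsigma=-$ if $\chi_m\geqslant0$, and $\varsigma=+$ otherwise.

The open set $U_m^\varsigma\setminus K_m$ is nonempty, so it contains a closed disc $B_m$ of positive radius. Let $U_{m+1}^\varsigma$ be the concentric open disc of half the radius, and keep the disc of the other side. Take a continuous $\psi_m:\mathbb R^2\to[0,1]$ that equals $1$ on $U_{m+1}^\varsigma$ and $0$ outside $B_m$. Set
\begin{equation*}
f_{m+1}=(1-\psi_m/2)f_m .
\end{equation*}

The $c$th modification of a side changes the function by at most $2^{-c}$. So $f_m$ converges uniformly to a continuous $f:\mathbb R^2\to[0,1]$, which equals $1$ outside the two sides. On a side modified finitely often, $f$ is positive. On a side modified infinitely often, the nested discs $B_m$ have a common point, and $f$ vanishes there. At least one side is modified infinitely often, so $\Lambda_f$ has an NE.

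Fix $m$. By nesting, $\bigcup_{j\geqslant m}B_j$ is the union of at most two of these closed discs. It is disjoint from $K_m$, because $K_m\subseteq K_j$ for $j\geqslant m$. Outside it, $f=f_m$. So the costs of $\Lambda_f$ and $\Lambda_{f_m}$ agree on an open set containing $Q^{f_m}(t_m)$, and therefore $x^f(t_m)=x^{f_m}(t_m)$.

Suppose $x^f(t)\to(v,v)$ with $f(v)=0$. If $v\in U^+$, then $\chi_m>0$ for all large $m$. The side $U^+$ is then modified only finitely often, so $f(v)>0$, a contradiction. If $v\in U^-$, then $\chi_m<0$ for all large $m$, and the same contradiction arises on $U^-$.
\end{IEEEproof}

\section{Numerical Example}\label{ex}
All values in this section are computed by hand, and no simulation is used. Two plants in a power market choose load adjustments $x_1,x_2\in\mathbb R$. They communicate over one undirected edge of weight one without delay. For $\{i,j\}=\{1,2\}$, let
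\begin{equation*}
J_i=\tfrac12x_i^2-x_i(2x_j-1),\qquad g_i=x_i-3 .
\end{equation*}
The best response of plant $i$ is $\min\{3,2x_j-1\}$, so the equilibria are $(1,1)$ and $(3,3)$. The Jacobian of $F$ is symmetric with eigenvalues $-1$ and $3$. The game is therefore not monotone, and it lies outside the hypotheses of \cite{Qian}.

Consider first the algorithm of \cite{Qian} with the penalty $\max\{0,g_i\}$. While the constraints are inactive, it reads
\begin{equation*}
\dot x^i=-k\big[\mathcal R_i^\top(x^i_i-2x^i_j+1)+(\omega_1+\omega_2)(x^i-x^j)\big],
\end{equation*}
where $\omega_1,\omega_2\geqslant0$ are its adaptive gains. Along any solution, this is a linear system with nonnegative off-diagonal coefficients and nonpositive forcing. If all estimates start nonpositive, they stay nonpositive. The constraints then remain inactive, and neither equilibrium is approached.

Now run \eqref{algo} in exact mode with the residuals \eqref{resa} and $\sigma_1(0)=\sigma_2(0)=0$. On $[0,1]$ the curve stays in $[-1,1]^2$, and $\Phi(s)=(1,1)$ exactly when $\varphi(4^js)=1$ for all $j\geqslant0$. The case $j=0$ forces $s\geqslant\frac1{12}$. The value $s=\frac1{12}$ qualifies, because $4^j/12$ has fractional part $\frac13$ for $j\geqslant1$. Theorem \ref{thm:main} gives $\sigma^*=\frac1{12}$ and $x^*=(1,1)$.

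Near $x^*$ one has $r_i=|x_i-2x_j+1|$, so $\|x-x^*\|\leqslant\|F(x)\|\leqslant r_1+r_2$. By Theorem \ref{thm:rate}, the error is $o(1/q(t))$ and the inputs tend to zero, whatever the initial estimates.

\section{Conclusion}\label{con}
For continuous games with private constraints, on networks whose persistent edges are strongly connected, the existence of an NE suffices for fully distributed convergence at a prescribed time. The algorithm exchanges one exact real number per player and searches along a space-filling curve. Search paths of finite length before the deadline suffice under a H\"older condition at one NE, but no deterministic scheme with such query paths covers all continuous games. In the strongly monotone Lipschitz setting of \cite{Qian}, the algorithm also has bounded adaptive variables, vanishing inputs and a decay exponent independent of the game and the graph. Robustness to noise and to finite precision has not been addressed.

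\end{document}
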